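\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\teq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Prc}{\mathbf{P}_{\mathrm{rc}}}
\newcommand{\Popt}{\mathbf{P}_{\mathrm{opt}}}
\newcommand{\rrc}{r_{\mathrm{rc}}}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\allowdisplaybreaks

\begin{document}
\title{On the Limits of Rumor Source Localization\\ in a Regular Tree with General Spreading Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a rumor spreads in a regular tree with exponential spreading times, the rumor center is known to lie within distance $3$ of the source with high probability. This paper determines how far such a guarantee extends to other i.i.d.\ continuous spreading times. We consider degrees at least $3$, estimators that see only the unlabeled infected tree, and the limit of many infected nodes. We show that no fixed radius works for all distributions, whatever the estimator. For Weibull times with small shape parameter $\gamma$, the optimal radius at a fixed confidence level is $\Theta(1/\gamma)$, and a list containing the source needs $\Omega(\gamma^{-3})$ nodes. More generally, we associate a number $q(F)\in(0,1)$ with each distribution $F$. For small $q_0$ and error probability $\epsilon\le1/2$, the optimal radius for the worst $F$ with $q(F)\ge q_0$ is $\Theta(q_0^{-1}\ln(1/\epsilon))$, and the rumor center attains this order without knowing $F$. None of the constants depends on the degree.
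\end{abstract}

\section{Introduction}
A rumor passes from a person to a neighbor after a random delay. The \textit{rumor source identification problem} of Shah and Zaman \cite{sz11} asks for the first informed node of a network, given only the set of nodes informed so far. For regular trees and exponential delays, the maximum likelihood (ML) estimate is the rumor center, that is, the centroid of the infected tree.

The rumor center usually misses the source, but not by much. Matsuta and Uyematsu \cite{mu19} computed the limiting distribution of the distance between the two nodes. They found that it is at most $3$ with probability about $0.97$ or more for the degrees they evaluated. Other quantitative results for the exponential model concern the tail of this distance \cite{kl17} and the size of confidence sets \cite{kl17,afklt}; see also \cite{dw} for the depth of the centroid in increasing trees. For general delays, Shah and Zaman \cite[Theorem 3.2]{sz16} proved that the rumor center remains correct with positive probability, and they noted the difficulty of bounding its error explicitly.

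Since the radius $3$ hardly depends on the degree, one may hope that some fixed radius also works for every delay distribution, at least with an estimator designed for that distribution. In this paper, we show that this is false for estimators that see only the unlabeled infected tree. We identify a parameter of the distribution that bounds the asymptotic radius of the rumor center for all degrees at once. We then prove that, when this parameter is small, no such estimator improves the bound by more than a constant factor in the worst case. The converse rests on a coupling. If the delays range over many orders of magnitude, the source can be moved a long way along a minimal spanning forest without changing any late observation.

\section{Rumor Source Identification Problem}
This section fixes the model and recalls the result from which we start.

Let $\cG$ be the infinite regular tree of degree $\delta\ge3$, let $d_{\cG}$ be its graph distance, and put $b\teq\delta-1$. The edges carry i.i.d.\ spreading times $\tau_e$ with distribution function $F$. Throughout the paper, $F$ is continuous and $F(0)=0$. Let $T(u,v)$ be the sum of the spreading times on the path between $u$ and $v$. Let $G_n(u)$ be the subtree formed by the $n$ nodes $v$ with the smallest values of $T(u,v)$. The source is $v_1$, and we observe $G_n\teq G_n(v_1)$. The elapsed time is not observed.

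An \textit{estimator} $\varphi$ is a possibly randomized rule that selects a node of $G_n$, and a \textit{$K$-list estimator} $\Phi$ selects at most $K$ nodes. As in \cite{kl17,afklt}, estimators see only the unlabeled tree, which means that they commute in distribution with isomorphisms. They may depend on $n$, $\delta$, $F$, and the target radius. The \textit{rumor center} $\hat V_n$ is a node whose removal leaves no component with more than $n/2$ nodes; if there are two, one is chosen at random. For an integer $d\ge0$, we define
\begin{align*}
\Prc(F,d)&\teq\limsup_{n\to\infty}\Pr\{d_{\cG}(\hat V_n,v_1)>d\},\\
\Popt(F,d)&\teq\liminf_{n\to\infty}\,\inf_{\varphi}\,\Pr\{d_{\cG}(\varphi(G_n),v_1)>d\}.
\end{align*}
Let $\rrc(F,\epsilon)$ and $\ropt(F,\epsilon)$ be the least $d$ for which the corresponding probability is at most $\epsilon$. Clearly $\ropt\le\rrc$.

\begin{thm}[{\cite[Corollary 1 and Fig.~1]{mu19}}]
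For exponential $F$, $\Prc(F,3)\approx0.032$ if $\delta=3$, and $\Prc(F,3)\approx0.015$ if $\delta=6$.
\end{thm}

For other $F$, the rumor center need not be the ML estimate. A lower bound on $\Prc$ would therefore not suffice, and our converses concern $\Popt$.

\section{Main Results}
In this section, we state one achievability theorem and two converses. The letters $c$ and $C$ denote positive \textit{absolute} constants, which may change from line to line. In particular, they depend on neither $\delta$ nor $F$.

Let $\alpha>0$ be the unique solution of $b\,\E[e^{-\alpha\tau}]=1$, where $\tau\sim F$. This is the exponential growth rate of the infected set. We define
\begin{align*}
q(F)\teq1-b\,\E[e^{-2\alpha\tau}]\in(0,1).
\end{align*}
This number depends on $F$ and $\delta$, but not on the unit of time.

\begin{thm}\label{thm:upper}
For any $\delta\ge3$, any $F$, and any $d\ge0$, we have
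\begin{align*}
\Prc(F,d)\le35\,e^{-q(F)d/16}.
\end{align*}
\end{thm}

The exponential distribution has $q(F)=(\delta-2)/(2\delta-3)\ge1/3$, and every distribution with increasing failure rate average has $q(F)$ at least as large (Appendix \ref{app:q}). Hence, at each confidence level, one radius serves this whole class and all degrees. The next theorem shows that this fails for general $F$.

\begin{thm}\label{thm:lower}
Let $\delta\ge3$ and $0<\gamma\le1/2$. Suppose that $F$ has a nonincreasing density $f$ on $(0,\infty)$ such that
\begin{align}
tf(t)\le\gamma F(t),\quad\forall t>0.\label{eq:elastic}
\end{align}
Then, for any $d\ge0$ and $K\ge1$, we have
\begin{align}
\Popt(F,d)&\ge1-C\sqrt{\gamma(d+1)},\label{eq:ball}\\
\limsup_{n\to\infty}\,\sup_{\Phi}\,\Pr\{v_1\in\Phi(G_n)\}&\le C(K\gamma^3)^{1/4},\label{eq:list}
\end{align}
where the supremum is over $K$-list estimators.
\end{thm}

The assumptions hold for the Weibull distribution $F_\gamma(t)=1-e^{-t^\gamma}$, and also for the gamma and log-logistic distributions with shape $\gamma$. Taking $K=1$, we see that the optimal probability of exact detection has no positive lower bound that is uniform in $F$.

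\begin{cor}\label{cor:weibull}
For any $\delta\ge3$, $0<\gamma\le1/2$, and $0<\epsilon<1$, we have
\begin{align*}
\frac{c(1-\epsilon)^2}{\gamma}-1\le\ropt(F_\gamma,\epsilon)\le\rrc(F_\gamma,\epsilon)\le\frac C\gamma\ln\frac{35}{\epsilon}.
\end{align*}
\end{cor}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:ball}. The upper bound follows from Theorem \ref{thm:upper} and the estimate $q(F_\gamma)\ge c\gamma$ of Appendix \ref{app:q}.
\end{IEEEproof}

The exponential rate in Theorem \ref{thm:upper} is also of the best possible order.

\begin{thm}\label{thm:tail}
For any $\delta\ge3$, $0<q_0\le1/20$, and $d\ge0$, there is a distribution $F$, depending on these parameters, such that $q(F)\ge q_0$ and
\begin{align*}
\Popt(F,d)\ge c\,e^{-Cq_0d}.
\end{align*}
\end{thm}

\begin{cor}\label{cor:minimax}
There is an absolute constant $q_*>0$ such that, for any $\delta\ge3$, $0<q_0\le q_*$, and $0<\epsilon\le1/2$,
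\begin{align*}
\frac c{q_0}\ln\frac1\epsilon\le\sup_{F:\,q(F)\ge q_0}\ropt(F,\epsilon)\le\sup_{F:\,q(F)\ge q_0}\rrc(F,\epsilon)\le\frac C{q_0}\ln\frac1\epsilon.
\end{align*}
\end{cor}
\begin{IEEEproof}
Theorem \ref{thm:upper} gives the upper bound. Let $c_1$ and $C_1$ be the constants of Theorem \ref{thm:tail}. If $\epsilon<c_1^2$, we apply that theorem with $d=\lfloor\ln(1/\epsilon)/(2C_1q_0)\rfloor$. Then $\Popt(F,d)\ge c_1\sqrt\epsilon>\epsilon$, so $\ropt(F,\epsilon)\ge d+1$. If $\epsilon\ge c_1^2$, then $\ln(1/\epsilon)$ is bounded. We take $\gamma=Cq_0$ with $C$ large enough that $q(F_\gamma)\ge q_0$. For small $q_*$, Corollary \ref{cor:weibull} gives $\ropt(F_\gamma,\epsilon)\ge c/q_0$.
\end{IEEEproof}

For exponential $F$ itself, the formulas of \cite{mu19} are of course more accurate than Theorem \ref{thm:upper}. We have not optimized the constants, and we do not claim that the list size $\gamma^{-3}$ is achievable.

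We note that the connection between strongly dispersed passage times and invasion percolation is known. On the complete graph, Eckhoff \textit{et al.} \cite{eghn1,eghn2} showed that first passage percolation starts out like invasion percolation, and the length scale $1/\gamma$ appears in their analysis. The exponent $3$ in \eqref{eq:list} corresponds to the essentially cubic volume growth of the minimal spanning forest of the Poisson-weighted infinite tree \cite{ab13,nt22}. These works do not treat the estimation of a source.

\section{Proofs of Theorems}
We first prepare the forest and the coupling used for the converses, and then prove the three theorems. All three proofs involve the functions
\begin{align*}
p(y)\teq\frac{1-(1-y)^{1/b}}{y},\qquad\kappa(y)\teq\frac{p'(y)}{p(y)+yp'(y)},\qquad0<y<1.
\end{align*}
The next lemma, proved in Appendix \ref{app:p}, is the reason why our constants do not depend on $\delta$.

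\begin{lem}\label{lem:p}
The function $p$ increases from $1/b$ to $1$. Moreover, $p'/p\ge1/4$, $1/5\le\kappa\le1$, and $\delta\int_0^1p(y)\,dy\le3$.
\end{lem}

\subsection{The Minimal Spanning Forest}
Give the edges i.i.d.\ labels $U_e$, uniform on $(0,1)$. For adjacent nodes $u$ and $v$, the \textit{branch} $(u,v)$ consists of the edge $\{u,v\}$ and everything beyond $v$. Let $B(u,v)$ be the infimum, over infinite simple paths beginning with $u,v$, of the supremum of the labels on the path. Let $B'(u,v)$ be the minimum of $B(v,w)$ over the neighbors $w\ne u$ of $v$. Then $B(u,v)=\max\{U_{uv},B'(u,v)\}$, and the two entries are independent.

The distribution function of $B'(u,v)$ at $s$ is the survival probability of a branching process with Binomial$(b,s)$ offspring. It vanishes for $s\le1/b$, and otherwise it is the positive root $y$ of $1-y=(1-sy)^b$. Therefore
\begin{align}
\Pr\{B'(u,v)\le p(y)\}=y,\qquad\Pr\{B(u,v)\le p(y)\}=yp(y)=1-(1-y)^{1/b}.\label{eq:B}
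\end{align}

The \textit{successor} $a(u)$ of $u$ is the a.s.\ unique neighbor $v$ minimizing $B(u,v)$. We write this minimum as $p(\ell(u))$ and call $\ell(u)\in(0,1)$ the \textit{level} of $u$. If $v=a(u)$, then $B(v,u)\ge B'(v,u)>B(u,v)\ge B'(u,v)$. Hence $a(v)\ne u$ and
\begin{align}
p(\ell(u))=\max\{U_{uv},p(\ell(v))\}.\label{eq:max}
\end{align}
Thus $u,a(u),a^2(u),\ldots$ is a simple path along which the level does not increase. The edges $\{u,a(u)\}$ form the wired minimal spanning forest \cite{lps06}, although we use only the definition just given.

We call all other edges \textit{free}. If $v\ne a(u)$ is a neighbor of $u$, then $B(u,v)>p(\ell(u))=B'(v,u)$. The edge $\{u,v\}$ is then free exactly when $B'(u,v)<\max\{U_{uv},p(\ell(u))\}$. It follows that
\begin{align}
\{u,v\}\text{ is free}\iff U_{uv}>B'(u,v),\quad\text{and in this case }U_{uv}>p(\ell(u)).\label{eq:free}
\end{align}

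Put $x_k\teq a^k(v_1)$ and $\ell_k\teq\ell(x_k)$, and let $U_k$ be the label of $\{x_{k-1},x_k\}$. We call the collection of these variables the \textit{spine}. A \textit{side branch} of $x_i$ is a branch $(x_i,v)$ with $v$ not on the spine. There are $b$ side branches at $x_0=v_1$ and $b-1$ at every other $x_i$. The next lemma is a version of the backbone decomposition of Angel \textit{et al.} \cite{aghs08}.

\begin{lem}\label{lem:spine}
The level $\ell_0$ has density $h_0(y)=\frac\delta b(1-y)^{1/b}$. Given the spine up to step $k$, with $\ell_k=y$, the next step is as follows.
\begin{itemize}
\item With probability $y\kappa(y)$, we have $U_{k+1}=p(y)$, and $\ell_{k+1}$ is uniform on $(0,y)$.
\item Otherwise $\ell_{k+1}=y$, and $U_{k+1}$ is uniform on $(0,p(y))$.
\end{itemize}
Given the whole spine, the side branches are independent, and each side branch $(x_i,v)$ has i.i.d.\ labels conditioned on $B(x_i,v)>p(\ell_i)$.
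\end{lem}
\begin{IEEEproof}
The $\delta$ branches at $x_0$ are i.i.d., so \eqref{eq:B} gives $\Pr\{\ell_0>y\}=(1-y)^{\delta/b}$. Given $x_1$ and $\ell_0=y$, these branches remain independent. The branch $(x_0,x_1)$ is conditioned on $B=p(y)$, and the others on $B>p(y)$. By \eqref{eq:B} and \eqref{eq:max}, the density $p(y)+yp'(y)$ of $p^{-1}(B)$ splits into a part $p(y)$, where $B'$ attains the maximum, and a part $yp'(y)$, where the first label attains it. This gives the two cases. Given also $U_1$ and $\ell_1$, the $b$ branches beyond $x_1$ are i.i.d.\ conditioned on their minimal $B$-value being $p(\ell_1)$. The argument can therefore be repeated.
\end{IEEEproof}

We will use that $h_0\le3/2$ everywhere and $h_0\ge1$ on $(0,1/2]$. Lemmas \ref{lem:p} and \ref{lem:spine} also give, for $y>\eta$,
\begin{align}
1-\eta\le\Pr\{\ell_{k+1}>\eta\mid\ell_k=y\}=1-\eta\kappa(y)\le1-\eta/5.\label{eq:stay}
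\end{align}

Let $\cD_k(v)\teq\{u:a^k(u)=v\}$ and $Z_k(v)\teq|\cD_k(v)|$. We omit the argument when $v=x_0$. Let $g(u,v)\ge0$ be a function of two nodes and of i.i.d.\ edge variables that is invariant under automorphisms of $\cG$. Since any two nodes are exchanged by an automorphism, we have
\begin{align}
\E[g(x_0,x_k)]=\E\Big[\sum_{u\in\cD_k}g(u,x_0)\Big].\label{eq:mtp}
\end{align}
This is the mass transport principle \cite[Chap.~8]{lp16}. It yields the following estimates, which are proved in Appendix \ref{app:desc}.

\begin{lem}\label{lem:desc}
The level $\ell_k$ has a density $h_k$, and $M_k(y)\teq\E[Z_k\mid\ell_0=y]$ equals $h_k(y)/h_0(y)$. Moreover,
\begin{align}
&\tfrac{2k}{15}(1-y)^k\le M_k(y)\le k+1,\label{eq:mean}\\
&\E[Z_k^2]\le(k+1)^2,\qquad\E[Z_k^3]\le2(k+1)^4,\label{eq:moments}\\
&\pi_k\teq\Pr\{Z_k>0\}\le C/k^2\qquad(k\ge1).\label{eq:height}
\end{align}
\end{lem}

The successors inside a side branch of $x_i$ are determined by the labels of that branch and by $\ell_i$. Indeed, the rest of the tree affects the values of $B$ in the branch only through $p(\ell_i)$. So, given the spine, each side branch of $x_i$ together with its successors is distributed as a side branch of $x_0$ when $\ell_0$ takes the value $\ell_i$. For $i,j\ge1$, let $S_{i,j}$ be the number of nodes of $\cD_j(x_i)$ in the side branches of $x_i$. Then
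\begin{align}
\E[S_{i,j}\mid\text{spine}]=(1-1/b)M_j(\ell_i).\label{eq:side}
\end{align}

\subsection{Moving the Source Along the Forest}
Suppose that the spreading times have the form
\begin{align}
\tau_e=\sigma(U_e)\,\Xi_e,\label{eq:mixture}
\end{align}
where $\sigma:(0,1)\to(0,\infty)$ is nondecreasing, and the $\Xi_e$ are i.i.d.\ uniform on $(0,1)$ and independent of the labels.

Fix $k\ge1$ and let $\Lambda\teq\bigcup_{j\ge0}\cD_j(x_{k-1})$. This set is connected, contains $x_0,\ldots,x_{k-1}$ but not $x_k$, and is a.s.\ finite by \eqref{eq:height}. Every edge leaving $\Lambda$, other than $\{x_{k-1},x_k\}$, is free and lies in a side branch of some $x_i$ with $i<k$. Let $\cE_i$ be the set of these edges for a given $i$. We define
\begin{align*}
L_i\teq\sum_{j=i+1}^k\sigma(U_j),\qquad\Delta_k\teq2\sum_{i=0}^{k-1}\sum_{e\in\cE_i}\frac{L_i}{\sigma(U_e)}.
\end{align*}
All these objects depend only on the labels. The next lemma is the key to both converses.

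\begin{lem}\label{lem:couple}
Let $\psi(G,u)\in[0,1]$ be an automorphism-invariant function of an $n$-node subtree $G$ and a node $u$. For any $\eta\in[0,1)$, we have
\begin{align*}
\bigg|\E\big[\psi(G_n,v_1);\,\ell_k>\eta\big]-\E\Big[\sum_{u\in\cD_k}\psi(G_n,u);\,\ell_0>\eta\Big]\bigg|\le\E\big[\min\{1,\Delta_k\};\,\ell_k>\eta\big]+o(1),
\end{align*}
where $o(1)\to0$ as $n\to\infty$, uniformly in $\psi$.
\end{lem}
\begin{IEEEproof}
For $e\in\cE_i$, put
\begin{align*}
\tau'_e\teq\big(\tau_e-2T(x_i,x_k)\big)\bmod\sigma(U_e),
\end{align*}
and put $\tau'_e\teq\tau_e$ on all other edges. Given the labels and the times on the spine, this rotates independent uniform variables by constants. Hence $(U,\tau')$ has the same distribution as $(U,\tau)$. We use primes for the quantities $T$ and $G_n$ computed from $\tau'$.

Since $T(x_i,x_k)\le L_i$, the conditional probability, given the labels, that some subtraction wraps around is at most $\Delta_k$. Suppose that none does. If $w$ lies beyond an edge of $\cE_i$, then the path from $x_k$ to $w$ passes through $x_i$ and contains exactly one modified edge. Thus
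\begin{align*}
T'(x_k,w)=T(x_k,x_i)+T(x_i,w)-2T(x_i,x_k)=T(x_0,w)-T(x_0,x_k).
\end{align*}
The first and last expressions also agree when $w$ lies on the $x_k$ side of $\{x_{k-1},x_k\}$. So the two rumors infect the nodes outside $\Lambda$ in the same order. Once both have covered the finite set $\Lambda$, we have $G'_n(x_k)=G_n(x_0)$.

It follows that $\E[\psi(G_n(x_0),x_0);\ell_k>\eta]$ and $\E[\psi(G_n(x_k),x_0);\ell_k>\eta]$ differ by at most the stated bound. We finish by applying \eqref{eq:mtp} to $g(u,v)=\psi(G_n(v),u)\one\{\ell(v)>\eta\}$.
\end{IEEEproof}

The cost of this coupling is bounded in Appendix \ref{app:cost} as follows.

\begin{lem}\label{lem:cost}
Under the assumptions of Theorem \ref{thm:lower}, the spreading times have a representation \eqref{eq:mixture} such that $\E[\min\{1,\Delta_k\}]\le C\gamma k$ for all $k\ge1$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:upper}}
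Write $q=q(F)$, assume $d\ge1$, and root $\cG$ at $v_1$. For $v\ne v_1$, let $N_v(t)$ count the nodes $w$ in the subtree of $v$ with $T(v,w)\le t$. This is a supercritical Crump--Mode--Jagers process with a bounded number of children and nonlattice birth times. By Nerman's theorem \cite[Theorem 5.4 and Corollary 3.3]{nerman}, $e^{-\alpha t}N_v(t)$ converges a.s.\ to a positive constant times a variable $W_v\ge0$ of mean one. These variables satisfy
\begin{align}
W_v=\sum_{w\text{ child of }v}e^{-\alpha\tau_{vw}}W_w,\label{eq:W}
\end{align}
and we define $W_{v_1}$ by the same formula.

Let $v\ne v_1$. Since $\Pr\{W_v=0\}=\Pr\{W_v=0\}^b$, we have $W_v>0$ a.s. Let $m_j$ be the second moment of the conditional expectation of $W_v$ given the times in the first $j$ generations below $v$. By \eqref{eq:W}, $m_0=1$ and $m_{j+1}=(1-q)m_j+1-1/b$. Hence $m_j\le1/q$, and martingale convergence gives $\E[W_v^2]\le1/q$.

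The fraction of $G_n$ in the subtree of $w$ converges a.s.\ to $\mu(w)\teq e^{-\alpha T(v_1,w)}W_w/W_{v_1}$. If $\hat V_n$ has depth greater than $d$, the subtree of its ancestor at depth $d$ contains at least $n/2$ infected nodes. Thus
\begin{align}
\Prc(F,d)\le\Pr\{\mu(w)\ge1/2\text{ for some }w\text{ of depth }d\}.\label{eq:heavy}
\end{align}

We sample from $\mu$ by a race of exponential variables. Give the nodes $w$ of depth $d$ independent unit exponential variables $\Theta_w$. For $v$ of depth at most $d$, put
\begin{align*}
Y_v\teq\min_w\frac{\Theta_w}{e^{-\alpha T(v,w)}W_w},
\end{align*}
where $w$ ranges over the nodes of depth $d$ in the subtree of $v$. Given the spreading times, $Y_v$ is exponential with rate $W_v$. Let $v_1=\xi_0,\xi_1,\ldots,\xi_d$ be the path to the minimizer for $v_1$. Given the spreading times, $\xi_d$ has distribution $\mu$ and is independent of the unit exponential variable $Y_{v_1}W_{v_1}$. Since $\Theta_{\xi_d}=\mu(\xi_d)Y_{v_1}W_{v_1}$, \eqref{eq:heavy} yields
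\begin{align}
\Prc(F,d)\le2e\Pr\{\Theta_{\xi_d}\ge1/2\}.\label{eq:race}
\end{align}

Let $\theta(t)\teq1-\E[e^{-tW_v}]$ be the distribution function of $Y_v$ for $v\ne v_1$. We claim that, for $t>0$ and $0\le k<d$,
\begin{align}
\Pr\{Y_{\xi_{k+1}}>t\}\le\frac{\Pr\{Y_{\xi_k}>t\}}{1+\theta(t)/5}.\label{eq:descent}
\end{align}
This is an analogue of \eqref{eq:stay} that holds for every $F$.

To prove it, fix $v$ of depth $k+1$ with parent $u$, and put $X\teq e^{\alpha\tau_{uv}}Y_v$. By \eqref{eq:W}, $\Pr\{X>t\}=(1-\theta(t))^{1/b}$, that is, $\Pr\{X\le t\}=\theta(t)p(\theta(t))$. The event $\{\xi_{k+1}=v\}$ has the form $\{X<H\}$, where $H$ is determined by the variables outside the branch $(u,v)$. On this event, $Y_{\xi_k}=X$. We condition on $H$. If $H\le t$, then $v$ contributes to neither side of \eqref{eq:descent}. Otherwise put $y=\theta(t)$ and $z=\theta(H)$. Given the uniform variable $\theta(Y_v)$, the probability of $X<H$ is a nonincreasing function of it that vanishes above $z$. Hence
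\begin{align*}
\Pr\{Y_v>t,\,X<H\mid H\}\le\frac{z-y}{z}\,zp(z)=(z-y)p(z).
\end{align*}
By Lemma \ref{lem:p}, $1-p(y)/p(z)\ge1-e^{-(z-y)/4}\ge(z-y)/5$. Therefore
\begin{align*}
\Pr\{t<X<H\mid H\}=(z-y)p(z)+y\big(p(z)-p(y)\big)\ge(1+y/5)(z-y)p(z).
\end{align*}
Averaging over $H$ and summing over $v$ proves \eqref{eq:descent}.

The second moment bound gives $\theta(t)\ge t-t^2/(2q)$, so $\theta(q/2)\ge3q/8$. Thus, for $1\le k\le d$,
\begin{align}
\Pr\{Y_{\xi_k}>q/2\}\le(1+3q/40)^{-k}\le e^{-qk/15}.\label{eq:phase1}
\end{align}

Next, fix $v$ of depth $k\ge1$. For $w$ of depth $d$ in its subtree, put $\rho_w=e^{-\alpha T(v,w)}W_w$, and let $w^*$ be the minimizer in the definition of $Y_v$. Given the spreading times, the event $\{w^*=w,\,Y_v\in dt\}$ has probability $\rho_we^{-tW_v}dt$, and $\Theta_w=t\rho_w$ on it. For $t\le q/2$, we obtain
\begin{align*}
\E[\Theta_{w^*}\mid Y_v=t]=\frac{t\,\E[\sum_w\rho_w^2e^{-tW_v}]}{\E[W_ve^{-tW_v}]}\le\frac{t(1-q)^{d-k}/q}{1-t/q}\le(1-q)^{d-k}.
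\end{align*}
The event $\{\xi_k=v\}$ depends on the subtree of $v$ only through $Y_v$. Hence $\E[\Theta_{\xi_d};\,Y_{\xi_k}\le q/2]\le(1-q)^{d-k}$. By \eqref{eq:race}, \eqref{eq:phase1}, and Markov's inequality,
\begin{align*}
\Prc(F,d)\le2e\big(e^{-qk/15}+2e^{-q(d-k)}\big).
\end{align*}
For $k=\lceil15d/16\rceil$, this is at most $2e(1+2e)e^{-qd/16}\le35e^{-qd/16}$, as claimed.

\subsection{Proof of Theorem \ref{thm:lower}}
Fix an estimator. Let $\psi(G,u)$ be the probability that, on input $G$, its output is within distance $d$ of $u$. For a list estimator, let $\psi(G,u)$ be the probability that the list contains $u$. By Lemma \ref{lem:couple} with $\eta=0$ and Lemma \ref{lem:cost}, the success probability satisfies
\begin{align}
\E[\psi(G_n,v_1)]\le\E\Big[\sum_{u\in\cD_k}\psi(G_n,u)\Big]+C\gamma k+o(1)\label{eq:success}
\end{align}
for every $k\ge1$, uniformly over estimators.

We first prove \eqref{eq:ball}. We may assume $\gamma(d+1)\le1$. Put $k=\lceil\sqrt{(d+1)/\gamma}\,\rceil\ge d+1$. Two nodes of $\cD_k$ in a common ball of radius $d$ are at distance at most $2d$ from each other, and both are at distance $k$ from $x_0$. Their paths to $x_0$ therefore merge within $d$ steps. So the nodes of $\cD_k$ in any one ball belong to a single set $\cD_d(v)$ with $v\in\cD_{k-d}$, and
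\begin{align*}
\sum_{u\in\cD_k}\psi(G_n,u)\le\one\{Z_k>0\}\Big(\sum_{v\in\cD_{k-d}}Z_d(v)^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:mtp}, the inner sum has mean $\E[Z_d^2]$. The Cauchy--Schwarz inequality and Lemma \ref{lem:desc} bound the expectation of the right-hand side by $(\pi_k\E[Z_d^2])^{1/2}\le C(d+1)/k$. Substituting this into \eqref{eq:success} gives \eqref{eq:ball}.

For \eqref{eq:list}, put $m=\lceil(K/\gamma)^{1/4}\rceil$. The sets $\cD_m,\ldots,\cD_{2m-1}$ are disjoint, and they are all empty unless $Z_m>0$. Hence
\begin{align*}
\sum_{k=m}^{2m-1}\sum_{u\in\cD_k}\psi(G_n,u)\le K\one\{Z_m>0\}.
\end{align*}
Averaging \eqref{eq:success} over these $k$ bounds the success probability by $CK/m^3+C\gamma m+o(1)$. This proves \eqref{eq:list}.

\subsection{Proof of Theorem \ref{thm:tail}}
Put $\eta=5q_0\le1/4$ and $j=2d+\lceil1/\eta\rceil$. For $\lambda>0$, let $F^{(\lambda)}$ be the continuous distribution given by \eqref{eq:mixture} with
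\begin{align*}
\sigma(s)=\exp\big(\lambda\max\{0,s-p(\eta)\}\big).
\end{align*}
We show that $F^{(\lambda)}$ has the required properties for large $\lambda$.

For every $t>0$, $\E[e^{-t\tau}]$ tends to $p(\eta)(1-e^{-t})/t$ as $\lambda\to\infty$. The limit is continuous and strictly decreasing, and the convergence is locally uniform by monotonicity. So the growth rates converge to the solution $\bar\alpha$ of $bp(\eta)(1-e^{-\bar\alpha})/\bar\alpha=1$, and $q(F^{(\lambda)})\to(1-e^{-\bar\alpha})/2$. Since $bp(\eta)\ge e^{\eta/4}$ by Lemma \ref{lem:p} and $(1-e^{-t})/t\ge e^{-t/2}$, we have $\bar\alpha\ge\eta/2$. As $(1-e^{-\eta/2})/2>\eta/5$, we get $q(F^{(\lambda)})\ge q_0$ for large $\lambda$.

On $\{\ell_k>\eta\}$, \eqref{eq:max} gives
\begin{align*}
\Delta_k\le2k\sum_{i<k}\sum_{e\in\cE_i}e^{-\lambda(U_e-p(\ell_i))}.
\end{align*}
The index sets are finite and do not depend on $\lambda$, and $U_e>p(\ell_i)$ by \eqref{eq:free}. Hence $\E[\min\{1,\Delta_k\};\ell_k>\eta]\to0$ as $\lambda\to\infty$, for each fixed $k$.

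Now let $\psi(G,u)$ be the probability that the output of a given estimator is at distance greater than $d$ from $u$. Since $j>2d$, no ball of radius $d$ meets both $\cD_j$ and $\cD_{2j}$. Thus $\sum_{u\in\cD_j\cup\cD_{2j}}\psi(G_n,u)\ge\min\{Z_j,Z_{2j}\}$. Applying Lemma \ref{lem:couple} with $k=j$ and $k=2j$ and adding the results, we obtain
\begin{align}
2\liminf_{\lambda\to\infty}\Popt(F^{(\lambda)},d)\ge Q\teq\E\big[\min\{Z_j,Z_{2j}\};\,\ell_0>\eta\big].\label{eq:Q}
\end{align}

It remains to bound $Q$. Let $\cA\teq\{\eta<\ell_j=\ell_{2j}<2\eta\}$. By Lemma \ref{lem:spine}, \eqref{eq:mean}, and $\eta j\ge1$,
\begin{align*}
\Pr\{\cA\}\ge\int_\eta^{2\eta}h_j(y)(1-y)^j\,dy\ge\tfrac2{15}(1-2\eta)^{2j}.
\end{align*}
We also have $Z_j(x_{2j})\ge\sum_{i=1}^jS_{j+i,i}$. On $\cA$, the conditional mean of this sum given the spine is at least $j^2(1-2\eta)^j/30$, by \eqref{eq:mean} and \eqref{eq:side}. Therefore \eqref{eq:mtp} gives
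\begin{align*}
\E[Z_jZ_{2j};\,\ell_0>\eta]=\E[Z_j(x_{2j});\,\ell_{2j}>\eta]\ge cj^2(1-2\eta)^{3j}.
\end{align*}
On the other hand, $Z_jZ_{2j}\le\min\{Z_j,Z_{2j}\}^{1/2}\max\{Z_j,Z_{2j}\}^{3/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:moments}, the same expectation is at most $(CQj^4)^{1/2}$. Hence
\begin{align*}
Q\ge c(1-2\eta)^{6j}\ge ce^{-24\eta j}.
\end{align*}
Since $\eta j\le10q_0d+2$, the theorem follows from \eqref{eq:Q}.

\appendices
\section{}\label{app:p}
We prove Lemma \ref{lem:p}. The identity $1/p(y)=\sum_{i=0}^{b-1}(1-y)^{i/b}$ gives the limits of $p$ at $0$ and $1$, and
\begin{align*}
\frac{p'(y)}{p(y)}=\frac{\sum_{i=0}^{b-1}\frac ib(1-y)^{i/b-1}}{\sum_{i=0}^{b-1}(1-y)^{i/b}}\ge\frac{b-1}{2b}\ge\frac14.
\end{align*}
Hence $\kappa=1/(y+p/p')\ge1/5$. Since $(yp)'=\frac1b(1-y)^{1/b-1}$, we have
\begin{align*}
1-y\kappa(y)=\frac{p(y)}{(yp(y))'}=bp(y)(1-y)^{1-1/b}\ge1-y,
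\end{align*}
so $\kappa\le1$. Finally, $bp(y)\le-\ln(1-y)/y$ gives $\delta\int_0^1p\le\frac32\cdot\frac{\pi^2}6<3$.

\section{}\label{app:desc}
We prove Lemma \ref{lem:desc}. Statements conditioned on a level are understood for almost every level.

\textit{First moments.} By Lemma \ref{lem:spine}, the densities exist and satisfy
\begin{align*}
h_{k+1}(y)=(1-y\kappa(y))h_k(y)+\int_y^1\kappa(z)h_k(z)\,dz.
\end{align*}
By \eqref{eq:mtp}, $\E[Z_k\phi(\ell_0)]=\E[\phi(\ell_k)]$ for any $\phi\ge0$, so $M_k=h_k/h_0$. Note that $\Pr\{\ell_0>y\}=\frac b\delta(1-y)h_0(y)$. The integral above is at most $\Pr\{\ell_0>y\}\le h_0(y)$. By \eqref{eq:stay}, it is at least $\frac15(1-y)^k\Pr\{\ell_0>y\}\ge\frac2{15}(1-y)^{k+1}h_0(y)$. Hence
\begin{align*}
(1-y)M_k(y)+\tfrac2{15}(1-y)^{k+1}\le M_{k+1}(y)\le M_k(y)+1,
\end{align*}
and \eqref{eq:mean} follows from $M_0=1$.

\textit{Higher moments.} Classifying nodes by the point where their paths join the spine, we get $Z_k(x_k)=1+\sum_{i=1}^kS_{i,i}$. By \eqref{eq:mean} and \eqref{eq:side}, its conditional mean given the spine is at most $(k+1)^2$. Thus \eqref{eq:mtp} yields
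\begin{align*}
\E[Z_k^2\phi(\ell_0)]=\E[Z_k(x_k)\phi(\ell_k)]\le(k+1)^2\E[\phi(\ell_k)].
\end{align*}
This gives $\E[Z_k^2]\le(k+1)^2$ and $\E[Z_k^2\mid\ell_0]\le(k+1)^3$. Given the spine, the $S_{i,i}$ are therefore independent with second moments at most $(i+1)^3$. Hence
\begin{align*}
\E[Z_k^3]=\E[Z_k(x_k)^2]\le(k+1)^4+\sum_{i=1}^k(i+1)^3\le2(k+1)^4.
\end{align*}

\textit{Survival.} Put $g_j(y)\teq\Pr\{Z_j>0\mid\ell_0=y\}$, which is nonincreasing in $j$. Let $\nu_j(y)$ be the conditional mean number of nodes $u\in\cD_1$ with $Z_j(u)>0$. By \eqref{eq:mtp} and Lemma \ref{lem:spine},
\begin{align*}
\nu_j(y)h_0(y)=(1-y\kappa(y))g_j(y)h_0(y)+\int_y^1\kappa(z)g_j(z)h_0(z)\,dz\le g_j(y)h_0(y)+\pi_j.
\end{align*}
Let $y\le1/2$ and $j\ge k$, so that $\nu_j\le g_j+\pi_k\le2$. The $b$ side branches of $x_0$ are conditionally i.i.d., and $t-t^2/4$ increases on $[0,2]$. Therefore
\begin{align*}
g_{j+1}=1-(1-\nu_j/b)^b\le\nu_j-\nu_j^2/4\le g_j+\pi_k-g_j^2/4.
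\end{align*}
If $g_{2k}^2>8\pi_k$, then $g_{j+1}\le g_j-g_j^2/8$ for $k\le j<2k$, and so $1/g_{j+1}\ge1/g_j+1/8$. In either case,
\begin{align}
g_{2k}(y)\le\sqrt{8\pi_k}+8/k,\quad y\le1/2.\label{eq:low}
\end{align}
For high levels, \eqref{eq:mtp} and \eqref{eq:stay} give
\begin{align}
\Pr\{Z_{2k}>0,\,\ell_0>\eta\}\le\E\Big[\sum_{u\in\cD_k}\one\{Z_k(u)>0\};\,\ell_0>\eta\Big]=\Pr\{Z_k>0,\,\ell_k>\eta\}\le e^{-\eta k/5}\pi_k,\label{eq:high}
\end{align}
where we used that $Z_k$ and $\ell_k$ are independent given $\ell_0$. For $k\ge30$, we take $\eta=15/k$ and combine \eqref{eq:low} with \eqref{eq:high}:
\begin{align*}
\pi_{2k}\le e^{-3}\pi_k+\frac{45}{2k}\Big(\sqrt{8\pi_k}+\frac8k\Big)\le\frac{\pi_k}8+\frac C{k^2}.
\end{align*}
The last step uses $e^{-3}<1/16$ and the arithmetic--geometric mean inequality. Thus $(2k)^2\pi_{2k}\le\frac12k^2\pi_k+C$, and $k^2\pi_k$ is bounded along the powers of two. Monotonicity of $\pi_k$ gives \eqref{eq:height}.

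\section{}\label{app:cost}
We prove Lemma \ref{lem:cost}.

\textit{The representation.} We may take $f$ right-continuous. By Khinchine's theorem on monotone densities \cite[Sect.~V.9]{feller}, $\tilde F(t)\teq F(t)-tf(t)$ is a distribution function on $(0,\infty)$, and $F$ is the distribution of the product of an $\tilde F$-distributed variable and an independent uniform variable. So \eqref{eq:mixture} holds with $\sigma(s)\teq\inf\{t:\tilde F(t)\ge s\}$.

By \eqref{eq:elastic}, $F(t)/t^\gamma$ is nonincreasing and $(1-\gamma)F\le\tilde F\le F$. For $s<s'$ and $0<t<\sigma(s)$, this gives
\begin{align*}
s'\le F(\sigma(s'))\le\Big(\frac{\sigma(s')}t\Big)^\gamma F(t)\le\Big(\frac{\sigma(s')}t\Big)^\gamma\frac s{1-\gamma}.
\end{align*}
Since $(1-\gamma)^{-1/\gamma}\le4$, letting $t\uparrow\sigma(s)$ yields
\begin{align}
\sigma(s)/\sigma(s')\le4(s/s')^{1/\gamma},\quad s<s'.\label{eq:sigma}
\end{align}
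Put $\bar\sigma(y)\teq\sigma(p(y))$. By Lemma \ref{lem:p}, $\bar\sigma(z)/\bar\sigma(y)\le4e^{-(y-z)/(4\gamma)}$ for $z<y$.

\textit{The spine.} By \eqref{eq:max},
\begin{align*}
\sigma(U_j)=\bar\sigma(\ell_{j-1})-\bar\sigma(\ell_j)+\min\{\sigma(U_j),\bar\sigma(\ell_j)\}.
\end{align*}
Given the spine up to step $j-1$, with $\ell_{j-1}=y$, the two cases of Lemma \ref{lem:spine} bound the mean of the minimum by
\begin{align*}
4\bar\sigma(y)\Big(\int_0^ye^{-(y-z)/(4\gamma)}dz+\int_0^1s^{1/\gamma}ds\Big)\le20\gamma\bar\sigma(y).
\end{align*}
The other terms telescope, and the levels do not increase. Hence
\begin{align}
\E[L_i\mid\ell_i]\le(1+20\gamma k)\,\bar\sigma(\ell_i).\label{eq:L}
\end{align}

\textit{The free edges.} Let $J(u)$ be the sum of $1/\sigma(U_e)$ over the free edges at $u$, and put
\begin{align*}
R(y)\teq\E\Big[\sum_{j\ge0}\sum_{u\in\cD_j}J(u)\,\Big|\,\ell_0=y\Big].
\end{align*}
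The double sum equals $\sum_{e\in\cE_0}1/\sigma(U_e)$. By the comparison of side branches that precedes \eqref{eq:side},
\begin{align}
\E\Big[\sum_{e\in\cE_i}1/\sigma(U_e)\,\Big|\,\text{spine}\Big]\le R(\ell_i).\label{eq:Ei}
\end{align}
Given $\ell_0=y$, each of the $b$ side branches of $x_0$ is conditioned on an event of probability $(1-y)^{1/b}$. By \eqref{eq:B} and \eqref{eq:free}, its first edge is free with label $p(z)$, $z>y$, with conditional density $zp'(z)(1-y)^{-1/b}$ in $z$. Therefore
\begin{align*}
I(y)\teq h_0(y)\,\E[J(x_0)\mid\ell_0=y]=\delta\int_y^1\frac{zp'(z)}{\bar\sigma(z)}\,dz.
\end{align*}
By \eqref{eq:mtp}, $\E[R(\ell_0)\phi(\ell_0)]=\E[J(x_0)\sum_{j\ge0}\phi(\ell_j)]$ for any $\phi\ge0$. Given $\ell_0$, the variable $J(x_0)$ is independent of the later levels. The chain $(\ell_j)$ stays at a visited value $y$ for a mean time $1/(y\kappa(y))\le5/y$. Each of its jumps multiplies the level by an independent uniform variable, so the visited values below $\ell_0$ have intensity $dy/y$. It follows that
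\begin{align*}
h_0(y)R(y)\le\frac5y\Big(I(y)+\frac1y\int_y^1I(z)\,dz\Big)=\frac{5\delta}{y^2}\int_y^1\frac{z^2p'(z)}{\bar\sigma(z)}\,dz.
\end{align*}
We substitute $t=\ln(p(z)/p(y))$. Lemma \ref{lem:p} gives $z\le y+4t$, and \eqref{eq:sigma} gives $\bar\sigma(y)/\bar\sigma(z)\le4e^{-t/\gamma}$. Since $\gamma\le1/2$, we obtain for $y\ge\gamma$
\begin{align}
\bar\sigma(y)R(y)\le\frac{20\,\delta p(y)}{h_0(y)}\int_0^\infty\Big(1+\frac{4t}y\Big)^2e^{-t/(2\gamma)}dt\le C\gamma\,\frac{\delta p(y)}{h_0(y)}.\label{eq:R}
\end{align}

\textit{Conclusion.} The function $p/h_0$ is increasing and $\ell_i\le\ell_0$. Hence $\E[\delta p(\ell_i)/h_0(\ell_i)]\le\delta\int_0^1p\le3$. Also, $\Pr\{\ell_k<\gamma\}\le\frac32(k+1)\gamma$ by \eqref{eq:mean}. Combining \eqref{eq:L}, \eqref{eq:Ei}, and \eqref{eq:R}, we get
\begin{align*}
\E[\min\{1,\Delta_k\}]\le\Pr\{\ell_k<\gamma\}+2\sum_{i=0}^{k-1}\E\big[L_iR(\ell_i);\,\ell_i\ge\gamma\big]\le C\gamma k(1+\gamma k).
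\end{align*}
The left-hand side is at most $1$, so it is at most $C\gamma k$.

\section{}\label{app:q}
We verify the two lower bounds on $q(F)$ used in Section III.

\textit{Increasing failure rate average.} For the unit exponential distribution, $\alpha=b-1$, and so $q=(b-1)/(2b-1)=(\delta-2)/(2\delta-3)$. Suppose that $-\ln(1-F(t))/t$ is nondecreasing. Let $F_0$ be the exponential distribution with the same $\alpha$ as $F$, so that $\int_0^\infty e^{-\alpha t}(F-F_0)\,dt=0$. There is then a point $t_0$ such that $F\le F_0$ before $t_0$ and $F\ge F_0$ after it. Hence
\begin{align*}
q(F_0)-q(F)=2\alpha b\int_0^\infty\big(e^{-\alpha t}-e^{-\alpha t_0}\big)e^{-\alpha t}\big(F(t)-F_0(t)\big)\,dt\le0.
\end{align*}

\textit{Weibull distributions.} Let $0<\gamma\le1$, and let $\Theta$ be a unit exponential variable. Put $\beta=\alpha^{-\gamma}$ and $A=\beta\Theta^\gamma$. Since $\E[e^{-t\tau}]=\E[F_\gamma(\Theta/t)]$, we have $\E[1-e^{-A}]=1/b$ and
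\begin{align*}
q(F_\gamma)=b\,\E\big[e^{-2^{-\gamma}A}-e^{-A}\big]\ge b(1-2^{-\gamma})\E[Ae^{-A}]\ge\frac{b\gamma}2\E[Ae^{-A}].
\end{align*}
We have $1/b\le\E[A]\le\beta$. Restricting to $\Theta\ge1/4$ gives $1/2\ge e^{-1/4}(1-e^{-\beta/4})$, whence $\beta\le5$. On the event $\{1\le\Theta\le2\}$ we thus have $1/b\le A\le10$. Hence $\E[Ae^{-A}]\ge c/b$ and $q(F_\gamma)\ge c\gamma$.

\end{document}
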